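# An Instance-Optimal Kalman Filter for Differentially Private Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a model with $d$ parameters on $N$ samples for $T$ steps under differential privacy (DP) usually adds noise of size $\sqrt{dT}/N$ to every gradient. Filters such as DiSK reduce this noise by exploiting the similarity of successive gradients. We determine how much reduction is possible for large models and full-batch gradients. The factor $\sqrt T$ is replaced by a quantity $\Gamma$ that depends only on the inner products between each sample's gradients at different steps. We construct a Kalman filter that learns these inner products privately and chooses its own observations. It attains $\Gamma$ up to $O(\sqrt{\log N})$ for every loss, dataset and base optimizer, with no smoothness assumption. Given a covariance model, it attains $\Gamma$ up to a constant. A lower bound of order $\Gamma$ holds for all mechanisms with the same concentrated-DP guarantee, even nonlinear ones that know the trajectory in advance. As a by-product, the $2/3$ rate of private nonconvex optimization holds with only $1/2$-Hölder gradients.

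## 1 Introduction

DP optimizers clip per-sample gradients and add Gaussian noise to their mean (Abadi et al., 2016). With independent noise, every step is charged as a new query, even when it nearly repeats earlier ones. The resulting error grows with the product of model size and training length.

DiSK (Zhang et al., 2025) treats this as a filtering problem. It predicts the next gradient, privatizes a combination of two gradient evaluations, and passes a filtered estimate to an arbitrary base optimizer. Its Kalman gain is a fixed scalar, and its stated guarantee improves on DP-SGD by a constant factor. This leaves the underlying question open: *how accurately can the gradient be tracked privately along an optimizer's trajectory, and does a Kalman filter reach that limit?*

A matrix gain turns out to be enough, provided it acts across time steps and the observation matrix is chosen as training proceeds.

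### 1.1 Contributions

Let $\rho$ be the concentrated-DP budget, and normalize the clipping threshold to one.

- **Algorithm design.** Our causal filter has error
$$O\Big((1+\Gamma)\sqrt{\log N}\cdot\frac{\sqrt d+\tilde O(T^4)}{N\sqrt\rho}\Big)$$
at every step of an adaptively chosen trajectory (Theorem 1). Here $\Gamma\le\sqrt T$ is the cost of the best unbiased linear filter chosen in hindsight. Not knowing $\Gamma$ costs another factor $O(\sqrt{\log T})$.
- **Known covariance.** Given a covariance model, as in classical Kalman filtering, the error is $O((1+\Gamma)\sqrt d/(N\sqrt\rho))$ once $d\gtrsim T\log T$ (Theorem 2).
- **Optimality.** For every family of temporal covariances, every private mechanism has worst-case error $\Omega(\Gamma\sqrt d/(N\sqrt\rho))$ when $N\sqrt\rho\ge\sqrt{dT}$ and $d\gtrsim T+\log N$ (Theorem 3). Causal linear designs must lose the factor $\sqrt{\log N}$ (Proposition 1).
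- **Consequences.** The gain over DiSK can be a power of $T$. Also, $\Gamma$ is controlled by the quadratic variation of the gradients, which gives the $2/3$ rate without Lipschitz gradients in every dimension (Corollary 2).

The model-free filter matches the lower bound only for $d\ge\tilde\Omega(T^8)$, and we do not claim that this threshold is sharp. We do not treat minibatches or report experiments.

## 2 Preliminaries

### 2.1 Problem definition and notation

The dataset is $(\xi_1,\dots,\xi_N)$, with $N\ge3$, and $F(x)=\frac1N\sum_i f(x;\xi_i)$. At step $t\le T$, the base optimizer chooses $x_t\in\mathbb R^d$ from the filter's earlier outputs and its own randomness. The filter must return an estimate $\tilde g_t$ of
$$g_t=\frac1N\sum_i q_{t,i},\qquad q_{t,i}=\operatorname{clip}(\nabla f(x_t;\xi_i),1).$$
When clipping is inactive, $g_t=\nabla F(x_t)$.

At step $t$, sample $i$ has gradient history $Q_i=[q_{1,i},\dots,q_{t,i}]\in\mathbb R^{d\times t}$ and Gram matrix $K_i=Q_i^\top Q_i$. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $e_t$ for the $t$-th basis vector. Matrices from earlier steps are padded with zeros. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

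### 2.2 Differential privacy

Neighboring datasets differ by replacing one sample. A mechanism is $\rho$-zCDP if its output laws on neighbors have Rényi divergence of order $a$ at most $a\rho$, for all $a>1$. This implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP (Bun and Steinke, 2016). We assume $\rho\le1$.

**Fact 1** (adaptive composition; Feldman and Zrnic, 2021). *Suppose release $s$ adds Gaussian noise of variance $\sigma_s^2$ per entry. Let $\delta_s$ be the difference between its conditional means on two neighboring datasets. If $\sum_s\|\delta_s\|_F^2/(2\sigma_s^2)\le\rho$ for all neighbors and all transcripts, then the transcript is $\rho$-zCDP.*

### 2.3 Kalman filter

Take the whole history $\bar Q=[g_1,\dots,g_t]$ as the state. The system update appends a column with a flat prior. An observation is specified by a $t\times t$ matrix $\Delta\succeq0$:
$$Y=\bar Q\Delta^{1/2}+\sigma Z,$$
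where $Z$ has independent standard normal entries. In information form, the Kalman recursion is
$$M\leftarrow M+\Delta,\qquad R\leftarrow R+Y\Delta^{1/2},\qquad \tilde g_t=RM^{-1}e_t.$$
For a design fixed in advance, each coordinate of $\tilde g_t$ has variance $\sigma^2(M^{-1})_{tt}$. The privacy cost of sample $i$ is proportional to $\langle K_i,M\rangle$. This leads to our benchmark.

**Definition 1.** For a finite family $\mathcal K$ of positive semidefinite matrices,
$$\Gamma(\mathcal K)^2=\inf\Big\{\max_{K\in\mathcal K}\langle K,M\rangle:\ M\succ0,\ (M^{-1})_{rr}\le1\text{ for all }r\Big\}.$$
We write $\Gamma_t=\Gamma(\{K_1,\dots,K_N\})$ for the histories up to step $t$.

The constraint $(M^{-1})_{rr}\le1$ is equivalent to $M\succeq e_re_r^\top$. Taking $M=I$ gives $\Gamma_t\le\sqrt t$. Also, $\Gamma_t\ge1$ once any gradient reaches the clipping threshold.

### 2.4 Related works

**Filters for private optimization.** DOPPLER (Zhang et al., 2024) and DiSK use time-invariant filters. FIBER (Dm et al., 2026) studies how filtering interacts with Adam. Private variance reduction exploits a known per-sample smoothness constant and reaches gradient norm $\tilde O((\sqrt d/(N\epsilon))^{2/3})$ (Tran and Cutkosky, 2022; Arora et al., 2023). Lowy et al. (2024) improve this when $d<N\epsilon$, using an exponential-mechanism warm start.

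**Factorization mechanisms.** $\Gamma$ is a vector-valued version of the factorization norm used for public workloads known in advance (Li et al., 2015; Edmonds et al., 2020; Nikolov and Tang, 2024). Its dual formula is standard. Denisov et al. (2022) use a similar one to design correlated noise. Nikolov, Tang and Ullman (2026, cited from memory) factorize a public workload online with polylogarithmic loss. In our setting, the matrices $K_i$ are private and also depend on earlier noise.

**Borrowed techniques.** Our square-root potential resembles that of full-matrix AdaGrad (Duchi et al., 2011). Exponential weights and the halving adversary come from online load balancing (Azar et al., 1995; Aspnes et al., 1997). We also use the method of mixtures (Abbasi-Yadkori et al., 2011) and fingerprinting (Bun et al., 2014; Kamath et al., 2019).

## 3 Algorithm design

### 3.1 Choosing the observations

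For $K\succeq0$ and diagonal $W\succeq0$, define
$$\Phi(K,W)=\|K^{1/2}W^{1/2}\|_*=\operatorname{tr}(K^{1/2}WK^{1/2})^{1/2},$$
where $\|\cdot\|_*$ is the nuclear norm. For $K\succ0$, define
$$\mathsf M(K,W)=K^{-1/2}(K^{1/2}WK^{1/2})^{1/2}K^{-1/2}.$$
This is the best design when $K$ prices privacy and $W_{tt}$ prices the variance at step $t$.

Information already released cannot be withdrawn, so the design must grow monotonically. The matrix $\mathsf M(K,W)$ increases with $W$. We therefore raise the price of the current step until its variance is small enough, and observe the resulting increment of $\mathsf M$.

### 3.2 Learning the covariance

Privacy requires controlling the cost of every sample, so we let $K$ be a weighted sum of the $K_i$, with weights exponential in the costs paid so far. These weights only increase, and $\mathsf M(K,W)$ decreases with $K$. Earlier observations therefore remain sufficient after reweighting. We release $K$ with noise and add a slowly growing multiple of the identity to preserve this monotonicity.

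The inputs are a budget $b\ge32$ and a failure probability $\beta\in(0,1)$. Set
$$\theta=\frac1{\ln N},\qquad S=T\Big\lceil2+\frac{2\ln(4bT^4)}\theta\Big\rceil,\qquad \nu=\frac1{ST},\qquad \tau=\frac{\nu}{2\sqrt T+\sqrt{2\ln(2S/\beta)}},$$
$$n_0=\frac{2T\sqrt S}{\tau\sqrt\rho}=\tilde O\Big(\frac{T^4}{\sqrt\rho}\Big),\qquad \ell=\ln\frac N{n_0},\qquad \sigma^2=\frac{4\ell b}{N^2\rho}.$$
If $\ell<1$, the filter outputs zero at every step. Otherwise it runs Algorithm 1, where $E_s$ is the symmetric part of a matrix with independent $\mathcal N(0,\tau^2)$ entries.

> **Algorithm 1: Kalman filter with designed observations**
>
> Initialize $M,R,W$ and the counter $s$ to zero. For $t=1,\dots,T$, receive $x_t$ and repeat the following *pass* until $M\succeq e_te_t^\top$.
>
> 1. Set $s\leftarrow s+1$. Halt if $s>S$.
> 2. Set $\omega_i=\exp(\min\{\langle K_i,M\rangle/b,\ \ell\})$ and $K^\omega=\frac1N\sum_i\omega_iK_i$.
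> 3. Release $\hat K=K^\omega+E_s+(1/T+2s\nu)I$.
> 4. Obtain $W'$ from $W$ by replacing $W_{tt}$ with $T^{-4}$ if it is zero, and with $(1+\theta)W_{tt}$ otherwise.
> 5. Halt unless $\hat K\succ0$ and $\Phi(\hat K,W')\le b$.
> 6. Set $\Delta=\mathsf M(\hat K,W')-\mathsf M(\hat K,W)$, then $M\leftarrow M+\Delta$ and $W\leftarrow W'$.
> 7. Release $Y=\frac1N\sum_{i:\langle K_i,M\rangle\le\ell b}Q_i\Delta^{1/2}+\sigma Z_s$, and set $R\leftarrow R+Y\Delta^{1/2}$.
>
> Then return $\tilde g_t=RM^{-1}e_t$ to the optimizer.

### 3.3 Additional discussion

**Memory and computation.** All matrix functions act on matrices of size at most $T\times T$. The running time is linear in $d$ and polynomial in $N$ and $T$. The filter keeps the trajectory and revisits past per-sample gradients, so it is much more expensive than DiSK.

**Connection to DP-GD and DiSK.** DP gradient descent (DP-GD) uses $\Delta=e_te_t^\top$. Full-batch DiSK with gain $\kappa$, look-ahead parameter $\gamma=-1$ and inactive clipping uses $\Delta\propto v_tv_t^\top$, where $v_t=e_t-(1-\kappa)e_{t-1}$ for $t\ge2$. Both are among the designs over which $\Gamma$ minimizes.

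## 4 Theoretical analysis

The proofs are in Appendix A.

### 4.1 Tracking error

**Theorem 1.** *For every loss and base optimizer, Algorithm 1 is $\rho$-zCDP. For every dataset, the following hold together with probability at least $1-\beta$.*

*(a) The algorithm does not halt at any step $t$ with $24\Gamma_t^2+32\le b$.*

*(b) Every returned estimate satisfies*
$$\|\tilde g_t-g_t\|=O\Big(\sqrt{b\ln N}\cdot\frac{\sqrt d+\tilde O(T^4)}{N\sqrt\rho}\Big).$$

Part (b) holds even when $b$ is too small, so the budget can be found by doubling.

**Corollary 1.** *There is a $\rho$-zCDP filter with no budget input such that, with probability at least $1-\beta$, for all $t\le T$,*
$$\|\tilde g_t-g_t\|=O\Big((1+\Gamma_t)\sqrt{\ln N\,\ln(2T)}\cdot\frac{\sqrt d+\tilde O(T^4)}{N\sqrt\rho}\Big).$$

A *covariance model* is a public matrix $K\succeq0$ that gains a row and column at each step and satisfies $K_i\preceq K$ for all $i$. For example, unclipped quadratic losses with $\|\nabla f(0;\xi)\|\le G$ and Hessian norm at most $L$ admit $K_{rt}=2G^2+2L^2\langle x_r,x_t\rangle$.

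**Theorem 2.** *Given a covariance model, run Algorithm 1 with $\ell=1$, replacing lines 2–3 by $\hat K=K+I/T$. This filter is $\rho$-zCDP even if the model is wrong. It does not halt while $24\Gamma(\{K\})^2+32\le b$. If the model is valid, then with probability at least $1-\beta$ every returned estimate satisfies*
$$\|\tilde g_t-g_t\|=O\Big(\frac{\sqrt{b\,(d+T\ln(Tb)+\ln(1/\beta))}}{N\sqrt\rho}\Big).$$

### 4.2 Lower bounds

Let $\mathcal K$ be any finite family of $T\times T$ positive semidefinite matrices with diagonal entries at most one. For instance, it may consist of the Gram matrices from an actual training run. Define
$$\mathcal C(\mathcal K)=\{Q\in\mathbb R^{d\times T}:\ Q^\top Q\preceq K\text{ for some }K\in\operatorname{conv}\mathcal K\}.$$
Every dataset of histories from this class has $\Gamma_T\le\Gamma(\mathcal K)$. On distinct iterates, each history is the gradient history of some smooth loss.

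**Theorem 3.** *Let $d\ge\max\{T,\ln(64N)\}$. Suppose a $\rho$-zCDP mechanism receives all $N$ histories at once and satisfies $\mathbb E\|\tilde g_t-g_t\|^2\le\alpha^2$ for every $t$ and every dataset in $\mathcal C(\mathcal K)^N$. Then*
$$\alpha\ge\frac{\Gamma(\mathcal K)}{64}\min\Big\{\frac{\sqrt d}{N\sqrt\rho},\frac1{\sqrt T}\Big\}.$$

**Instance optimality.** Suppose $\Gamma(\mathcal K)\ge1$ and $N\sqrt\rho\ge\sqrt{dT}$. The second condition says that the noise of DP-GD is at most of the order of the clipping threshold. Our upper bounds become mean-square bounds if we take $\beta=N^{-2}$, project outputs onto the unit ball, and output zero after a halt.

Theorem 2 is then optimal up to a constant for $d\ge T\ln(2T)+\ln(64N)$. For $d\ge\tilde\Omega(T^8)$, Theorem 1 is optimal up to $O(\sqrt{\log N})$ on every class $\mathcal C(\mathcal K)$. Our filter is told only the number $\Gamma(\mathcal K)$, whereas its competitor may know $\mathcal K$ and the whole trajectory.

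The remaining logarithm is necessary for causal linear designs.

**Proposition 1.** *Let $N=2^m$, $d\ge m$ and $T=2N-2$. Consider any causal rule choosing $t\times t$ matrices $M_t\succeq M_{t-1}$ with $M_t\succeq e_te_t^\top$. There are adaptively chosen histories with $\Gamma_T^2\le14$ and $\max_i\langle K_i,M_T\rangle\ge m/2$.*

### 4.3 Privacy-utility trade-off

Put $q_{0,i}=0$ and $J=\lfloor\log_2T\rfloor+1$. Define the quadratic variation
$$V^2=\max_i\ \max_{0=t_0<\dots<t_k\le T}\ \sum_{j=1}^k\|q_{t_j,i}-q_{t_{j-1},i}\|^2.$$

**Proposition 2.** *(a) $\Gamma_T\le JV$, and a fixed causal design achieves this bound. (b) If the rows of all $Q_i$ lie in one $k$-dimensional subspace, then $\Gamma_T\le\sqrt k$.*

The table gives the factor multiplying $\sqrt d/(N\sqrt\rho)$ in two examples, with orthonormal vectors $u_r$.

| Gradient history | DP-GD | DiSK ($\gamma=-1$, any $\kappa$) | $\Gamma_T$ |
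|---|---|---|---|
| Oscillating: $q_t=(-1)^tu_1$ | $\Theta(\sqrt T)$ | $\Omega(\sqrt T)$ | $1$ |
| Diffusive: $q_t=T^{-1/2}\sum_{r\le t}u_r$ | $\Theta(\sqrt T)$ | $\Omega(T^{1/4})$ | $O(\log T)$ |

The design in part (a) needs no covariance learning, so it works in every dimension.

**Corollary 2.** *Suppose $\|\nabla f(x;\xi)\|\le1$, $F(x_1)-\inf F\le D$, and*
$$\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le H\|x-y\|\qquad\text{for all }x,y,\xi.$$
*There is a $\rho$-zCDP optimizer whose output $x$ satisfies, with probability at least $1-\beta$,*
$$\|\nabla F(x)\|=\tilde O\bigg(\Big(\frac{\sqrt{HDd}}{N\sqrt\rho}\Big)^{2/3}+\frac{\sqrt d}{N\sqrt\rho}\bigg).$$

For $L$-smooth losses one may take $H=2L$, which recovers the rate of Arora et al. (2023). The corollary also covers losses with unbounded curvature.

## A Proofs

### A.1 Properties of $\Phi$ and $\mathsf M$

**Lemma 1.**

*(a) $\mathsf M(K,W)$ increases with $W$, decreases with $K$, and is homogeneous of degree $1/2$ in $W$. If the last diagonal entry of $W$ is zero, it equals the zero-padded value on the leading blocks. Moreover, $\langle K,\mathsf M(K,W)\rangle=\Phi(K,W)$.*

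*(b) $2\Phi(K,W)=\inf_{M\succ0}\{\langle K,M\rangle+\langle W,M^{-1}\rangle\}$. For $K,W\succ0$, the infimum is attained at $\mathsf M(K,W)$. The function $\Phi$ is increasing and subadditive in $K$.*

*(c) $\Gamma(\mathcal K)=\max\{\Phi(K,W):K\in\operatorname{conv}\mathcal K,\ W\succeq0\text{ diagonal},\ \operatorname{tr}W=1\}$.*

*Proof.* (a) The matrix $\mathsf M(K,W)$ is the unique positive semidefinite solution of $MKM=W$. This gives the padding claim. For $W\succ0$, it also gives
$$\mathsf M(K,W)=W^{1/2}(W^{1/2}KW^{1/2})^{-1/2}W^{1/2}.$$
Apply operator monotonicity of the square root to this formula and to the definition to obtain both monotonicity claims. Homogeneity and the trace identity follow from the definition.

(b) For every $M\succ0$,
$$\Phi(K,W)\le\|K^{1/2}M^{1/2}\|_F\|M^{-1/2}W^{1/2}\|_F\le\tfrac12\big(\langle K,M\rangle+\langle W,M^{-1}\rangle\big).$$
If $MKM=W$, both inner products equal $\Phi$. Singular cases follow by adding $\varepsilon I$ to $K$ and $W$ and letting $\varepsilon\to0$. The formula gives monotonicity. Subadditivity is the nuclear-norm triangle inequality for the stacked blocks $K_1^{1/2}W^{1/2}$ and $K_2^{1/2}W^{1/2}$.

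(c) Optimizing the scale of $M$ shows that
$$2\Gamma(\mathcal K)=\inf_{M\succ0}\max_{K,W}\big(\langle K,M\rangle+\langle W,M^{-1}\rangle\big).$$
The expression is convex in $M$ and linear in $(K,W)$, which ranges over a compact convex set. Apply Sion's minimax theorem and (b). ∎

### A.2 The online design

Let $\hat K_s,\Delta_s$ be the matrices of pass $s$, let $W_s,M_s$ be the updated values, and put $\Phi_s=\Phi(\hat K_s,W_s)$. For a pass that halts because $\Phi_s>b$, these denote the proposed values. A pass is *initial* if it is the first one of its step.

**Lemma 2.** *Suppose each $\hat K_s$ is positive definite and dominates $\hat K_{s-1}$ on their common block. Then:*

*(a) $M_s\succeq\mathsf M(\hat K_s,W_s)$ and $\sum_{r\le s}\langle\hat K_r,\Delta_r\rangle\le\Phi_s$.*

*(b) An initial pass has $\langle\hat K_s,\Delta_s\rangle\le T^{-2}\sqrt{(\hat K_s)_{tt}}$. Any other pass has $\Delta_s\preceq\frac\theta2M_{s-1}$.*

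*(c) $\operatorname{tr}W_s\le1+3\Phi_s$, and line 1 never halts.*

*Proof.* By Lemma 1 and induction,
$$\mathsf M(\hat K_s,W_{s-1})\preceq\mathsf M(\hat K_{s-1},W_{s-1})\preceq M_{s-1}.\tag{1}$$
Adding $\Delta_s$ proves the first claim of (a). The second follows by summing
$$0\le\langle\hat K_s,\Delta_s\rangle=\Phi_s-\Phi(\hat K_s,W_{s-1})\le\Phi_s-\Phi_{s-1}.\tag{2}$$

An initial pass changes $\hat K_s^{1/2}W^{1/2}$ by one column, of norm $T^{-2}\sqrt{(\hat K_s)_{tt}}$. The triangle inequality and (2) give the first claim of (b).

In any other pass, $W_s\preceq(1+\theta)W_{s-1}$, so
$$M':=\mathsf M(\hat K_s,W_s)\preceq\sqrt{1+\theta}\ \mathsf M(\hat K_s,W_{s-1}).$$
Together with (1), this gives $\Delta_s\preceq\frac\theta2M_{s-1}$ and $M'\preceq\sqrt2M_{s-1}$.

Such a pass occurs only when $(M_{s-1}^{-1})_{tt}>1$. Hence $(M'^{-1})_{tt}\ge1/\sqrt2$. Let $\delta$ be the increase of $W_{tt}$. Using $M'$ in Lemma 1(b),
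$$2\Phi(\hat K_s,W_{s-1})\le2\Phi_s-\delta\,(M'^{-1})_{tt}.$$
By (2), $\delta\le3(\Phi_s-\Phi_{s-1})$. Initial passes add at most $T\cdot T^{-4}\le1$ to $\operatorname{tr}W$ in total, which proves the trace bound.

If the $j$-th pass of a step is completed, then $T^{-4}(1+\theta)^{j-1}\le1+3b\le4b$. Since $\ln(1+\theta)\ge\theta/2$, each step starts at most $S/T$ passes. ∎

### A.3 Noise under adaptivity

The design depends on earlier noise, so the estimation error need not be Gaussian. Let $\Xi=\sum_sZ_s\Delta_s^{1/2}$, summed over completed passes.

**Lemma 3.** *With probability at least $1-\beta/2$, whenever an estimate is returned with $\operatorname{tr}M\le Tb$,*
$$\|\Xi M^{-1}e_t\|^2\le8\big(T\ln(1+Tb)+2d\ln5+2\ln(2/\beta)\big).$$

*Proof.* Fix a unit vector $u\in\mathbb R^d$ and a vector $a\in\mathbb R^T$. Each $\Delta_s$ is chosen before $Z_s$, so $\exp(u^\top\Xi a-\frac12a^\top Ma)$ is a martingale with mean one. Averaging over $a\sim\mathcal N(0,TI)$ gives the martingale
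$$\det(I+TM)^{-1/2}\exp\big(\tfrac12u^\top\Xi(M+I/T)^{-1}\Xi^\top u\big).$$
Take a $1/2$-net of the unit sphere with at most $5^d$ points. By Ville's inequality and a union bound, with probability at least $1-\beta/2$,
$$u^\top\Xi(M+I/T)^{-1}\Xi^\top u\le\ln\det(I+TM)+2\ln(2\cdot5^d/\beta)$$
at all times and for all $u$ in the net. If $\operatorname{tr}M\le Tb$, the log-determinant is at most $T\ln(1+Tb)$.

When $\tilde g_t$ is returned, $M\succeq e_re_r^\top$ for all $r\le t$. Averaging gives $M\succeq I/T$ on the leading block, where therefore $M^{-1}\preceq2(M+I/T)^{-1}$. Cauchy–Schwarz and $(M^{-1})_{tt}\le1$ give
$$(u^\top\Xi M^{-1}e_t)^2\le u^\top\Xi M^{-1}\Xi^\top u.$$
Passing from the net to the sphere costs a factor four. ∎

### A.4 Proof of Theorem 1

If $\ell<1$, the error is at most $1\le 3n_0/N$, which satisfies the claim. Assume $\ell\ge1$.

**Privacy.** Fix a transcript. It determines all iterates and all matrices $M$ and $\Delta\succeq0$. The weight of a sample and its inclusion in line 7 then depend on that sample alone.

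Since $\omega_i\le N/n_0$ and $\|K_i\|_F\le T$, line 3 has Frobenius sensitivity at most $2T/n_0$. Symmetrizing the noise is post-processing. These releases contribute at most $2ST^2/(n_0\tau)^2=\rho/2$ to the sum in Fact 1.

For each sample, the sum of $\|Q_i\Delta^{1/2}\|_F^2$ over the passes that include it is at most $\ell b$. Line 7 therefore contributes at most $4\ell b/(2N^2\sigma^2)=\rho/2$.

**Covariance estimates.** A standard Gaussian $p\times q$ matrix has operator norm above $\sqrt p+\sqrt q+z$ with probability at most $e^{-z^2/2}$. Thus all $\|E_s\|\le\nu$ with probability at least $1-\beta/2$. We work on this event.

The weights never decrease, and the added multiple of $I$ grows by $2\nu$ per pass. So each $\hat K$ dominates its predecessor on their common block. Moreover,
$$K^\omega+I/T\preceq\hat K\preceq K^\omega+4I/T.\tag{3}$$
Hence Lemma 2 applies.

**The weights stay bounded.** We show by induction that $\bar\omega=\frac1N\sum_i\omega_i\le3$. Initially $\bar\omega=1$. Assume the bound before a completed pass, and consider a sample with $\langle K_i,M\rangle<\ell b$. Other samples have already reached their maximum weight.

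If the pass is initial, (3) gives $\hat K_{tt}\le7$ and $K_i\preceq TI\preceq T^2\hat K$. Lemma 2(b) then gives $\langle K_i,\Delta\rangle\le\sqrt7\le b$. In any other pass it gives $\langle K_i,\Delta\rangle\le\theta\ell b/2\le b$.

Since $e^z-1\le2z$ on $[0,1]$, the pass increases $\bar\omega$ by at most
$$\frac2b\langle K^\omega,\Delta\rangle\le\frac2b\langle\hat K,\Delta\rangle.$$
Summing over passes, Lemma 2(a) and line 5 give $\bar\omega\le1+2\Phi_s/b\le3$.

**Part (a).** The matrix $K^\omega/\bar\omega$ is a convex combination of the $K_i$. By Lemma 1 and (3),
$$\Phi_s\le\Phi(K^\omega,W_s)+\Phi(4I/T,W_s)\le(\sqrt3\,\Gamma_t+2)\sqrt{\operatorname{tr}W_s}.$$
If $\Phi_s\ge1$, Lemma 2(c) gives $\operatorname{tr}W_s\le4\Phi_s$. In all cases, therefore,
$$\Phi_s\le4(\sqrt3\,\Gamma_t+2)^2\le24\Gamma_t^2+32.\tag{4}$$
So line 5 does not halt under the stated condition.

**Part (b).** An excluded sample has weight $N/n_0$. Since $\bar\omega\le3$, at most $3n_0$ samples are ever excluded. Let $M^{(i)}\preceq M$ be the sum of the increments $\Delta$ for which sample $i$ was included. Then
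$$\tilde g_t-g_t=\frac1N\sum_i\big(Q_iM^{(i)}M^{-1}e_t-q_{t,i}\big)+\sigma\,\Xi M^{-1}e_t.$$
The summand vanishes for samples that were never excluded. For the others,
$$\|Q_iM^{(i)}M^{-1}e_t\|^2\le\langle K_i,M^{(i)}\rangle\cdot e_t^\top M^{-1}M^{(i)}M^{-1}e_t\le\ell b.$$
The first term thus has norm at most $3n_0(1+\sqrt{\ell b})/N$.

By (3) and Lemma 2(a), $\operatorname{tr}M\le Tb$, so Lemma 3 bounds the second term. Substituting $\sigma$, $n_0$ and $\ell\le\ln N$ completes the proof. ∎

### A.5 Proofs of Corollary 1 and Theorem 2

**Corollary 1.** Start with $b=32$. After a halt, double $b$ and restart at the current step with empty histories. Allow $m=\lceil\log_2(4T)\rceil$ runs, each with parameters $\rho/m$ and $\beta/m$. Output zeros if all of them halt. Privacy follows by composition.

Restricting histories to a set $A$ of steps cannot increase $\Gamma$. Indeed, if $M$ is feasible, then $((M^{-1})_{AA})^{-1}$ is feasible on $A$. It is a Schur complement of $M$, so its zero-padded version is dominated by $M$.

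On the success event, a run that halts by step $t$ therefore has $b<24\Gamma_t^2+32\le56T$. The last allowed run cannot halt, and the budget in use at step $t$ is at most $48\Gamma_t^2+64$. Apply Theorem 1(b). ∎

**Theorem 2.** The privacy argument for line 7 is unchanged. Lemma 2 applies because successive matrices $\hat K$ agree on their common block. The derivation of (4) holds with $\Gamma(\{K\})$ in place of $\Gamma_t$.

For a valid model, Lemma 2(a) gives $\langle K_i,M\rangle\le\langle\hat K,M\rangle\le b$. No sample is excluded, and $\operatorname{tr}M\le Tb$. The error equals $\sigma\Xi M^{-1}e_t$, which Lemma 3 bounds. ∎

### A.6 Proof of Theorem 3

Write $\Gamma=\Gamma(\mathcal K)$, and let $(K,W)$ attain the maximum in Lemma 1(c). Take the polar decomposition $K^{1/2}W^{1/2}=PU$, with $P\succeq0$ and $U$ orthogonal. Then $\|P\|_F\le\operatorname{tr}P=\Gamma$.

**The instance.** Let $\Theta,Z_1,\dots,Z_N\in\mathbb R^{d\times T}$ have independent $\mathcal N(0,1/d)$ entries. Put $A_i=\Theta+Z_i$ and $\bar A=\frac1N\sum_iA_i$. Give the mechanism the histories
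$$Q_i=\tfrac18A_iK^{1/2}\,\mathbf 1\{\|A_i\|\le8\}\in\mathcal C(\mathcal K).$$
Let $\tilde G\in\mathbb R^{d\times T}$ be its output, and define
$$X=8\tilde GW^{1/2}U^\top-\bar AP,\qquad \eta^2=\mathbb E\|X\|_F^2.$$

Since $T\le d$, the Gaussian norm bound gives $\Pr(\|A_i\|>8)\le e^{-6d}$ and $(\mathbb E\|A_i\|^4)^{1/4}\le8$. By Cauchy–Schwarz, $\mathbb E[\|A_i\|^2\mathbf 1\{\|A_i\|>8\}]\le64e^{-2d}$. Accuracy, $\operatorname{tr}W=1$ and Minkowski's inequality now give
$$\eta\le8\alpha+8\Gamma e^{-d}.\tag{5}$$

**The total correlation is small.** Given $A_1,\dots,A_N$, both $\Theta$ and $\sum_iZ_i$ have conditional mean $\sum_iA_i/(N+1)$. The matrix $X$ depends only on the $A_i$ and independent randomness. Hence
$$\sum_i\mathbb E\langle X,Z_i\rangle=\mathbb E\langle X,\Theta\rangle\ge-\eta\sqrt T.\tag{6}$$

**Privacy bounds each term.** Replace $Z_i$ by an independent copy $Z_i'$. Denote the resulting mean and output by $\bar A'$ and $\tilde G'$, and put
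$$\varphi(G)=\langle8GW^{1/2}U^\top-\bar A'P,\ Z_i\rangle.$$
Since $Z_i$ is independent of $(\tilde G',\bar A')$, we have $\mathbb E\varphi(\tilde G')=0$ and $\mathbb E\varphi(\tilde G')^2=\eta^2/d$.

Condition on all the Gaussian matrices. By zCDP, the $\chi^2$-divergence of the law of $\tilde G$ from that of $\tilde G'$ is at most $e^{2\rho}-1\le9\rho$. Apply Cauchy–Schwarz conditionally and then average. This gives $\mathbb E\varphi(\tilde G)\le3\eta\sqrt{\rho/d}$. Therefore
$$\mathbb E\langle X,Z_i\rangle=\mathbb E\varphi(\tilde G)-\frac1N\mathbb E\langle(Z_i-Z_i')P,Z_i\rangle\le3\eta\sqrt{\rho/d}-\frac\Gamma N.$$

Sum over $i$ and use (6) to obtain $\Gamma\le\eta(3N\sqrt{\rho/d}+\sqrt T)$. If $\mu$ denotes the minimum in the theorem, this yields $\eta\ge\Gamma\mu/4$. By (5), $\alpha\ge\Gamma(\mu/32-e^{-d})$.

Finally, the hypothesis on $d$ implies $d\ge5$, $e^d\ge64N$ and $e^d\ge64\sqrt d\ge64\sqrt T$. Thus $e^{-d}\le\mu/64$. ∎

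### A.7 Proof of Proposition 1

Use rounds $r=0,\dots,m-1$, orthonormal vectors $u_r$, and nested sets $A_r\subseteq[N]$ of size $N/2^r$. Round $r$ has $|A_r|$ steps. Let $h_{r,i}$, for $i\in A_r$, be the columns of an orthogonal Hadamard matrix supported on those steps. Their nonzero entries are $\pm|A_r|^{-1/2}$. Set
$$Q_i=\sum_{r<m:\,i\in A_r}u_rh_{r,i}^\top,\qquad\text{so that}\qquad\langle K_i,M\rangle=\sum_{r<m:\,i\in A_r}h_{r,i}^\top Mh_{r,i}.$$

At the end of round $r$, feasibility gives $\sum_{i\in A_r}h_{r,i}^\top M^{-1}h_{r,i}\le|A_r|$. Every unit vector $h$ satisfies $(h^\top Mh)(h^\top M^{-1}h)\ge1$. So at least half of $A_r$ has $h_{r,i}^\top Mh_{r,i}\ge1/2$. Choose $A_{r+1}$ from that half. Since $M$ only increases, the sample in $A_m$ has final cost at least $m/2$.

In hindsight, let $k(r,i)=\max\{j:i\in A_j\}-r$, and take
$$M=\sum_{r<m}\sum_{i\in A_r}4\cdot2^{-k(r,i)/2}\,h_{r,i}h_{r,i}^\top.$$
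At most a fraction $2^{-k}$ of $A_r$ has $k(r,i)=k$. Hence $(M^{-1})_{tt}\le\frac14\sum_{k\ge0}2^{-k/2}<1$. Every sample has cost at most $4\sum_{k\ge0}2^{-k/2}<14$. ∎

### A.8 Proofs for Section 4.3

**Proposition 2.** (a) We apply the binary mechanism (Dwork et al., 2010; Chan et al., 2011) to gradient differences. Let $\pi(t)$ be $t$ with its lowest nonzero binary digit cleared. Put $v_t=e_t-e_{\pi(t)}$, with $e_0=0$, and $M_t=J\sum_{r\le t}v_rv_r^\top$.

The vector $e_t$ is a sum of at most $J$ distinct $v_r$ with $r\le t$, so $M_t\succeq e_te_t^\top$. For each position of the lowest nonzero digit, the intervals $(\pi(t),t]$ are disjoint. Consequently,
$$\sum_t\|Q_iv_t\|^2\le JV^2,\tag{7}$$
and $\langle K_i,M_T\rangle\le J^2V^2$.

(b) Every $K\in\operatorname{conv}\{K_i\}$ has rank at most $k$. For $\operatorname{tr}W=1$, this gives $\Phi(K,W)\le\sqrt{k\langle K,W\rangle}\le\sqrt k$. Apply Lemma 1(c). ∎

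**The table.** The first history has rank one and the second has $V=1$, which gives the last column. Both have $\operatorname{tr}K_i=\Theta(T)$, which gives the DP-GD column.

For DiSK, $M=\lambda\sum_tv_tv_t^\top$, with $v_1\propto e_1$ and $v_t=e_t-(1-\kappa)e_{t-1}$ for $t\ge2$. Feasibility at step $T$ requires
$$\lambda\ge\sum_{j=0}^{T-2}(1-\kappa)^{2j}=\Omega(\min\{T,1/\kappa\}).$$
The cost is $\Omega(\lambda T)=\Omega(T)$ for the first history. It is $\Omega(\lambda(1+\kappa^2T))=\Omega(\sqrt T)$ for the second. Take square roots.

**Corollary 2.** For a target $\alpha>0$, set $h=\alpha^2/H$ and $T=\lfloor DH/\alpha^3\rfloor+1$. Starting from $\tilde g_0=g_0=0$, use the filter
$$\tilde g_t=\tilde g_{\pi(t)}+(g_t-g_{\pi(t)})+\mathcal N(0,\sigma^2I).$$
Return $x_t$ if $\|\tilde g_t\|\le3\alpha$ or $t=T$. Otherwise set $x_{t+1}=x_t-h\tilde g_t/\|\tilde g_t\|$.

Every trajectory has length at most $D/\alpha$, so $V^2\le\bar V^2:=1+HD/\alpha$. By (7) and Fact 1, the choice $\sigma^2=2J\bar V^2/(N^2\rho)$ gives $\rho$-zCDP.

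Each error $\tilde g_t-g_t$ is a fixed sum of at most $J$ noise vectors. With probability at least $1-\beta$, all errors are therefore at most
$$\frac{\sqrt2J\bar V}{N\sqrt\rho}\Big(\sqrt d+\sqrt{2\ln(T/\beta)}\Big).$$
This is at most $\alpha$ for some $\alpha$ of the stated order.

Along one update, $\nabla F$ changes by at most $\sqrt{Hh}=\alpha$. If $\|\tilde g_t\|>3\alpha$, the update thus decreases $F$ by more than $h\alpha$. Since $Th\alpha>D$, this cannot hold at all $T$ steps. The returned point therefore has $\|\tilde g_t\|\le3\alpha$ and $\|\nabla F(x_t)\|\le4\alpha$. ∎
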